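# AuditRank: The Four Regret Rates of Online Pairwise Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pairwise learning to rank is judged by the number of mis-ordered pairs shown to users. Existing guarantees for this regret rely on a particular ranker and on a parametric model of pairwise feedback. We remove both restrictions and determine the optimal rate for every class of rankers of finite VC dimension. Documents are drawn independently from an arbitrary distribution, and position bias is unknown and may change every round. Up to logarithmic factors, exactly four minimax rates occur: $1$, $T^{1/4}$, $T^{1/3}$ and $T^{1/2}$. Explicit combinatorial configurations decide which rate applies, and one algorithm attains all four. In particular, every such class with a bounded number of relevance grades, including thresholded neural networks and tree ensembles, has regret $\tilde O(T^{1/3})$. The regret is polylogarithmic when relevance is binary or no grade is rare.

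## 1 Introduction

Online learning to rank (OL2R) trains a ranker from clicks on its own results. PairRank [10] measures the cost of this training by the cumulative number of mis-ordered pairs. It keeps the rank orders of which it is certain and shuffles the rest. Its $O(\log^4T)$ analysis uses a linear ranker, a non-degenerate feature covariance, and pair labels that are unbiased for a logistic model. Its stated ambition is broader: to move the strongest offline rankers online.

We ask what this costs for an arbitrary ranker class when no click model is supplied. A click may then reflect position alone. The learner can remove this bias by swapping two neighboring documents at random, but swapping a correctly ordered pair incurs regret. Contextual bandit theory suggests a discouraging answer. If a ranker can differ from the truth on any one of many small sets of pairs, each set must be checked, and the regret is of order $\sqrt T$.

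This reasoning treats pairs as unrelated contexts. In ranking, documents recombine into many pairs, preferences are transitive, and swapping equally relevant documents is free. We determine how much this structure helps.

| Minimax regret | Example |
|---|---|
| polylogarithmic | any VC class with binary relevance |
| $\tilde\Theta(T^{1/4})$ | single-peaked rankers with one special document |
| $\tilde\Theta(T^{1/3})$ | linear scores cut into three grades |
| $\tilde\Theta(T^{1/2})$ | linear rankers with unbounded integer features |

**No other rate is possible for a class of finite VC dimension** (Theorem 3).

The algorithm, AuditRank, calls a rank order certain once a large majority of the surviving rankers supports it. It audits a certain order only when the test would challenge many of the rankers under which its recent lists were wrong. The main technical result shows that such tests are plentiful unless the class contains one of the configurations behind our lower bounds.

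The results assume independent documents, a true ranker in the class, and a positive click gap. They are sharp in the exponent of $T$, but we do not optimize the dependence on other parameters. The algorithm enumerates a cover of the class and is not computationally efficient in general.

## 2 Related Work

Earlier work falls into two groups. The first studies ranking from user feedback. PairRank [10] and its neural extension [9] bound pairwise regret under a model of the pair labels. TopRank [12] and RecurRank [13] allow general click models, but maximize clicks on a fixed item set. Zhang and Tewari [17] find the rates $T^{1/2}$ and $T^{2/3}$ for a fixed item set with adversarial top-$k$ feedback. In learning from counterexamples [1, 5], the user points out errors, so there is no need to pay to detect them. Our swap test is the FairPairs idea of Radlinski and Joachims [15]. Sorting by a strong-majority relation appears in Alon, Moran and Moran [1].

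The second group describes exploration through combinatorial dimensions. The star number governs distribution-free active learning [7], and Foster et al. [6] connect it to logarithmic regret in contextual bandits. Our configurations are stars with additional order structure. The strict fan is a version of the inference dimension of Kane et al. [11], whose counting argument and three-dimensional example we adapt in Corollary 2. Waiting for tests that challenge many hypotheses follows the idea of Dasgupta's splitting index [4]. We also use halving [14] and multiplicative weights [2].

Our classification is similar in spirit to that of finite partial monitoring [3], whose exponents are $0$, $1/2$, $2/3$ and $1$. To our knowledge, neither the classification for ranker classes nor its two intermediate rates were known.

## 3 Method

### 3.1 Problem Formulation

Let $\mathcal X$ be a countable set of documents. A *ranker* $h$ is the order induced by a real score function, with ties allowed. We write $h(x,y)=1,0,-1$ when $x\succ_h y$, $x\sim_h y$, $x\prec_h y$, respectively. The learner knows a class $\mathcal H$ containing the true ranker $h^*$. The sets $\{(x,y):h(x,y)=1\}$, for $h\in\mathcal H$, have VC dimension at most $d$, where $1\le d<\infty$.

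At round $t=1,\dots,T$, the learner receives $L\ge2$ documents drawn independently from an unknown distribution $\mu$. It displays them in an order $\tau_t$ and observes clicks. Let $v_t(\tau,k)$ be the probability of a click at position $k$ if $\tau$ is displayed. The function $v_t$ is unknown and may depend on the past and on the current documents.

**Assumption 1.** There is a known $\gamma\in(0,1/2]$ with the following property. If $\tau$ has $x,y$ at positions $k,k+1$, and $\tau'$ swaps them, then $v_t(\tau,k)-v_t(\tau',k)$ is at least $\gamma$ when $x\succ_{h^*}y$, and is zero when $x\sim_{h^*}y$.

Position-based, cascade and dependent click models satisfy this assumption when attractiveness increases strictly with a finite relevance grade and examination probabilities are bounded below. One can take $\gamma$ to be the smallest examination probability times the smallest attractiveness gap. This covers the click models simulated in [10].

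The regret is
$$R_T=\mathbb E\sum_{t=1}^T\#\{\text{pairs in which }\tau_t\text{ puts the strictly worse document first}\}.$$
The minimax regret $R_T^*(\mathcal H)$ is the infimum over learners of the supremum of $R_T$ over $\mu$, $h^*$ and $(v_t)$. The horizon $T\ge2$ is known.

Say that $h$ *flips* a pair relative to $g$ if $h(x,y)=-g(x,y)\ne0$.

**Definition 1 (Fans and ladders).** Each configuration of size $m$ uses rankers $g,h_1,\dots,h_m\in\mathcal H$. Flips are relative to $g$.

- A *fan* has an anchor $o$ and spokes $y_1,\dots,y_m$. Each $h_i$ flips $(o,y_i)$ and agrees with $g$ on $(o,y_j)$ for all $j\ne i$.
- A fan is *rigid* if each $h_i$ also agrees with $g$ on $(y_j,y_k)$ for all $j,k\ne i$.
- A fan is *strict* if it is rigid and $g$ ties no two spokes.
- A *ladder* has documents $x_1\succ_g y_1\succ_g\dots\succ_g x_m\succ_g y_m$. Each $h_i$ flips its rung $(x_i,y_i)$ and agrees with $g$ on the order of the other $2m-2$ documents.

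Deleting a spoke or a rung gives a smaller configuration of the same type.

### 3.2 Online Pairwise Learning to Rank

AuditRank has parameters $\rho\in(0,1/L]$ and $\lambda\ge1$. Set
$$\ell=(d+2)\log_2(5T),\qquad S=\left\lceil\frac{600\,\ell}{\rho\gamma^2}\right\rceil,\qquad B=\lceil64S\lambda\rceil .$$
The first two documents drawn in round $t$ form its *probe* $e_t$. Probes are independent with law $\mu^2$.

#### 3.2.1 Pairwise Learning to Rank

To *test* a probe $(x,y)$, choose a list $\tau$ with $x,y$ at adjacent positions $k,k+1$. Draw a uniform sign $\xi$. Display $\tau$ if $\xi=1$, and the swapped list $\tau'$ otherwise. If $c_k$ is the click at position $k$, then $Y_t=2\xi c_k$ has mean $v_t(\tau,k)-v_t(\tau',k)$. Each ranker $h$ is charged the loss
$$\tfrac\gamma2|h(e_t)|-h(e_t)Y_t. \tag{1}$$

#### 3.2.2 Uncertainty Quantification

**Definition 2 (Certain rank order).** Let $\pi$ be a finitely supported distribution on $\mathcal H$. A pair $e$ is *settled* if one label $\bar g(e)\in\{-1,0,1\}$ has $\pi$-probability greater than $1-\rho$. It is *certain* if it is settled and $\bar g(e)\ne0$. All other pairs, including settled ties, are *uncertain*.

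A ranker $h$ *disputes* $e$ if $e$ is unsettled or $h(e)\ne\bar g(e)$. It *reverses* $e$ if $e$ is certain and $h(e)=-\bar g(e)$. Let $\epsilon_h$ be the $\mu^2$-probability of the pairs that $h$ reverses.

All these notions are symmetric in the two documents. A union bound gives the following fact.

**Proposition 1.** On any set of at most $1/\rho$ settled pairs, some $g\in\mathcal H$ agrees with $\bar g$.

The certain orders among $L$ documents are therefore acyclic. Moreover, no directed path of certain orders joins the two documents of a settled tie. Contracting those two documents preserves acyclicity, so a settled tie can be tested without violating any certain order.

#### 3.2.3 Explore the Unknowns via Audits

For a second finitely supported distribution $\nu$ on $\mathcal H$, define
$$D(e)=\nu\{h:h\text{ disputes }e\},\qquad \mathcal T=\{e:e\text{ is uncertain or }D(e)\ge1/\lambda\},$$
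$$\eta=\mathbb E_{e\sim\mu^2}\big[D(e)\mathbf 1\{e\in\mathcal T\}\big].$$
AuditRank tests exactly the probes in $\mathcal T$. A test of a certain pair is an *audit*. The quantity $\eta$ is the rate at which tests challenge a ranker drawn from $\nu$.

> **Algorithm 1: AuditRank$(\rho,\lambda)$**
>
> Round 1 is arbitrary. For $n=1,2,4,\dots$, rounds $n+1,\dots,2n$ form an *epoch*.
>
> 1. **Start an epoch.** Let $\mathcal V$ contain one ranker for each labeling of $e_1,\dots,e_n$ by $\mathcal H$. Reset all losses and start a stage.
> 2. **Start a stage.** Freeze $\pi$ as the uniform distribution on $\mathcal V$. Divide the stage into *phases* of lengths $1,2,4,\dots$.
> 3. **Start a phase.** Its *suspects* are the rankers in the support of $\pi$ that reversed at least $B$ probes in the preceding phase. The first phase of a stage has none.
> 4. **In each round,** let $S_h$ count the earlier tested probes of this phase that $h$ disputes. Give each suspect weight $2^{-S_h}\mathbf 1\{S_h<S\}$, and normalize to obtain $\nu$. If all weights vanish, set $D\equiv0$.
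> 5. If $e_t\notin\mathcal T$, display a topological sort of the certain orders. Otherwise test $e_t$, respecting all certain orders if it is a settled tie.
> 6. After a test, remove from $\mathcal V$ every ranker whose total loss (1) exceeds the minimum over $\mathcal V$ by more than $36\ell/\gamma$. If now $\pi(\mathcal V)\le1-\rho/2$, start a new stage.

### 3.3 Regret Analysis

Complete proofs are in the appendix. In each epoch, let $\tilde h$ be the member of the initial set $\mathcal V$ that agrees with $h^*$ on $e_1,\dots,e_n$.

**Lemma 1.** In each epoch, the following hold with probability at least $1-2(5T)^{-2}$.

1. The rankers $\tilde h$ and $h^*$ differ on at most $\ell$ probes of the epoch.
2. At the start of every round, $\tilde h$ has disputed fewer than $S$ tested probes of the current stage.

The next lemma is the core of the analysis. It converts errors in the certain orders into opportunities for testing.

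**Lemma 2.** Fix any $\mu,\pi,\nu$. Suppose $\epsilon_h\ge\epsilon>0$ for every $h$ in the support of $\nu$. Let $m\ge2$, $N=4m^2$ and $J=\log_2(2/\epsilon)$. Then $\eta\ge\epsilon/\lambda$ in each of the following cases.

| Case | Condition on $\mathcal H$ | $\rho$ at most | $\lambda$ at least |
|---|---|---|---|
| (a) | none | $1/2$ | $2/\epsilon$ |
| (b) | no strict fan of size $m$ | $m^{-2}$ | $200m^3\epsilon^{-1/2}$ |
| (c) | no rigid fan or ladder of size $m$ | $1/(2N^2)$ | $200N^3J^4\epsilon^{-1/3}$ |
| (d) | no fan or ladder of size $m$ | $1/(2N^2)$ | $200N^3J^4$ |
| (e) | $\mu\{x':x'\sim_hx\}\ge\beta$ for all $h,x$ | $1/4$ | $21/\beta^2$ |

*Proof Sketch.* Suppose $\eta$ is small. Sample several rankers from $\nu$, each with a pair that it reverses, and recombine the sampled documents into new pairs. A ranker rarely disputes pairs formed from the other samples, since such disputes would contribute to $\eta$. Proposition 1 supplies a reference ranker, and transitivity extracts a fan or a ladder. ∎

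Call $(\rho,\lambda)$ *admissible* for $(\mathcal H,\mu)$ if $\eta\ge\epsilon/\lambda$ for all $\pi,\nu$ and all $\epsilon\ge\lambda/T$ such that $\epsilon_h\ge\epsilon$ on the support of $\nu$.

**Theorem 1.** With admissible parameters, AuditRank has
$$R_T=O\!\left(\frac{L^2d^2\,\lambda\log^4T}{\rho^2\gamma^2}\right).$$

**Theorem 2.** Let $m\ge512L^2$. Then $R_T^*(\mathcal H)\ge m/(128L^2)$ in each of these cases:

- $\mathcal H$ has a strict fan of size $m$, and $T\ge2m^2$;
- $\mathcal H$ has a rigid fan or a ladder of size $m$, and $T\ge2m^3$;
- $\mathcal H$ has a fan of size $m$, and $T\ge m^4$.

**Theorem 3 (Classification).** Fix $L$, $\gamma$ and a class $\mathcal H$ of finite VC dimension.

1. If $\mathcal H$ has arbitrarily large strict fans, then $R_T^*=\tilde\Theta(T^{1/2})$.
2. Otherwise, if it has arbitrarily large rigid fans or ladders, then $R_T^*=\tilde\Theta(T^{1/3})$.
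3. Otherwise, if it has arbitrarily large fans, then $R_T^*=\tilde\Theta(T^{1/4})$.
4. Otherwise, $R_T^*=O(\log^8T)$.

All four cases occur.

*Proof.* Theorem 2 gives the lower bounds. In cases 2–4, choose a size $m\ge2$ at which the excluded configurations do not exist. In the four cases, take $\lambda$ equal to
$$\sqrt{2T},\qquad 35m^2T^{1/3},\qquad 200N^3\log_2^4(2T)\,T^{1/4},\qquad 200N^3\log_2^4(2T),$$
respectively. Take $\rho$ to be the minimum of $1/L$ and the corresponding entry in Lemma 2. For every $\epsilon\ge\lambda/T$, these choices satisfy (a), (b), (c) and (d), respectively. They are thus admissible for every $\mu$, and Theorem 1 applies. Section 4 gives an example of each case. ∎

**Remark 1.** Certainty by majority is essential. Take a binary relevance rule and all its modifications at two documents. Let $\mu$ be uniform on far more than $T$ documents, half in each grade. Any fresh pair with different grades is flipped by some ranker consistent with the past. Shuffling every pair on which consistent rankers disagree therefore has linear regret. AuditRank has polylogarithmic regret here, by Corollary 1.

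**Remark 2.** Independent lists are not a substitute for independent documents. For $L=2$, draw each list uniformly from the $m$ designated pairs of any fan or ladder. The proof of Theorem 2 then applies with $\sigma=1/m$ and no crowded rounds. Arbitrarily large fans or ladders would thus force regret $\Omega(\sqrt T)$.

## 4 Case Studies

### 4.1 Graded Relevance

Suppose the rankers take scores in $\{1,\dots,G\}$. Examples are ReLU networks or tree ensembles of a fixed size whose outputs are cut into $G$ grades.

**Corollary 1.**

1. If $G=2$, then $R_T^*=O(\log^8T)$.
2. For every $G$, $R_T^*\le\operatorname{poly}(G,L,d,1/\gamma)\,T^{1/3}\log^4T$. The exponent $1/3$ is attained already for $G=3$.
3. Suppose $d$ also bounds the VC dimension of the family of grade sets. If each of the $G$ grades of $h^*$ has probability at least a known $\beta$, then regret $O\big(L^4d^2\log^4T/(\beta\gamma)^2\big)$ is achievable.

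*Proof.* (1) A ladder of size 2 needs four grades. In a fan of size 2 with two grades, $g$ puts both spokes on one side of the anchor. Then $h_1$ puts them on opposite sides, which needs three grades. So neither configuration exists.

(2) A strict fan has at most $G$ spokes, so Lemma 2(b) applies with $m=G+1$. For tightness, cut linear scores on $\mathbb Z^3$ at $\pm1/2$. Take $o=0$ and $y_j=(1,j,j^2)$. Let $g$ give $y_j$ the score $-1$, and let $h_i$ give it the score $1-2(j-i)^2$. This gives rigid fans of every size.

(3) Use $O(\ell/\beta^2)$ initial rounds to estimate all grade probabilities within $\beta/4$. This succeeds with probability at least $1-1/T$ by VC uniform convergence [16]. Discard every ranker with an empirical grade frequency below $3\beta/4$. Then $h^*$ remains, and every grade of every remaining ranker has probability at least $\beta/2$. Apply Lemma 2(e) and Theorem 1 to the remaining class, with $\lambda=84/\beta^2$ and $\rho=1/(L+2)$. ∎

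### 4.2 Linear Rankers

**Corollary 2.** For linear rankers on $\{-M,\dots,M\}^p$, with $M\ge1$,
$$R_T^*\le\operatorname{poly}(p,\log(2M),L,1/\gamma)\,T^{1/3}\log^4T.$$
For fixed $L$, a lower bound $\Omega(T^{1/3})$ holds for all sufficiently large $T\le2^{3\lfloor(p-1)/2\rfloor}$. On $\mathbb Z^3$, the rate is $\tilde\Theta(T^{1/2})$.

The upper bound needs no margin between scores, covariance condition or link function.

*Proof.* At least half the spokes of a strict fan lie on one side of the anchor. By symmetry, write them as $o\prec_g y_1\prec_g\dots\prec_g y_q$, and put $z_j=y_j-o$.

Suppose $2^{q-1}>(4Mq+1)^p$. Then two subset sums of the vectors $z_{j+1}-z_j$ coincide. Hence $\sum_{j\le k}a_j(z_{j+1}-z_j)=0$ for some $k$, with $a_j\in\{-1,0,1\}$ and $a_k=1$. Rearranging gives
$$z_{k+1}=z_1+\sum_{j<k}(1-a_j)(z_{j+1}-z_j).$$
By rigidity, $h_{k+1}$ gives the right side a positive score. This contradicts its flip of $(o,y_{k+1})$. Strict fans therefore have size $O(p\log(2pM))$, and Lemma 2(b) gives the upper bound.

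For the lower bound, let $r=\lfloor(p-1)/2\rfloor$. For $u\in\{\pm1\}^r$, take $x_u=(u,0,\mathbf 0)$ and $y_u=(u,-1,-u)$, padded with a zero if needed. Let $w$ be a sufficiently large multiple of $(1,2,\dots,2^{r-1})$. Give $g$ the weights $(w,1,\mathbf 0)$ and $h_v$ the weights $(w,r-1,-v)$. The first block fixes the order between rungs. Under $h_v$, the score difference in rung $u$ is $r-1-\langle u,v\rangle$, which is negative for $u=v$ and positive otherwise. This is a ladder of size $2^r$, and Theorem 2 applies.

On $\mathbb Z^3$, take $o=0$ and $y_j=(2m^2)^j(1,j,j^2)$ for $j\le m$. Let $g$ rank by the first coordinate. Let $h_i$ give $y_j$ the score $(2m^2)^j(2(j-i)^2-1)$. This score is negative at $j=i$, and is positive and increasing over the other indices. We obtain a strict fan of size $m$. ∎

### 4.3 Single-Peaked Rankers

**Corollary 3.** Let $\mathcal X=\mathbb Z\cup\{\star\}$. A ranker gives each integer $x$ the score $-|x-c|$, for some real peak $c$, and gives $\star$ an arbitrary score. Then $R_T^*=\tilde\Theta(T^{1/4})$.

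*Proof.* Each label is determined by boundedly many linear inequalities in two parameters, so the VC dimension is finite. For a fan, use the anchor $\star$. Let $g$ rank it first, and let $h_i$ have peak $i$ and give $\star$ the score $-1/2$.

A rigid fan of size 14 has four integer spokes that lie on the same side of $g$'s peak and are ranked on the same side of the anchor. Number them $y_1,\dots,y_4$ by distance from the peak. Since $h_3$ keeps $y_1\succ y_2$, it has $y_2\succ y_3\succ y_4$. It also keeps $y_2$ and $y_4$ on their side of the anchor, so it cannot flip $(o,y_3)$.

A ladder of size 4 has three rungs consisting of integers. Two of their midpoints lie on the same side of $g$'s peak. Flipping the rung with the farther midpoint flips both. Neither configuration exists, so case 3 of Theorem 3 applies. ∎

## 5 Conclusion

With independent documents and no click model, the optimal number of mis-ordered pairs has one of four growth rates. Fans and ladders determine the rate, and auditing a majority order attains it. For graded relevance, even very expressive rankers avoid the $\sqrt T$ cost suggested by general bandit theory. Efficient implementations and the sharp dependence on $d$, $L$ and $\gamma$ remain open.

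## Appendix A: Preliminaries

A ranker's labels on $n$ pairs are determined by the membership of $2n$ ordered pairs in its preference set. By the Sauer–Shelah bound, $\mathcal H$ has at most $(2n+1)^d$ labelings of them. In particular, $|\mathcal V|\le(5T)^d$. Note also that $(5T)^d2^{-\ell}=(5T)^{-2}$.

For measures, $P\le\omega P'$ means pointwise domination. Since $D<1/\lambda$ outside $\mathcal T$, the definitions of $D$ and $\eta$ give two bounds.

**(I)** Suppose $h$ and $e$ are independent, with laws at most $\alpha\nu$ and $\omega\mu^2$. Then $h$ disputes $e$ with probability at most $\alpha(1/\lambda+\omega\eta)$. If $e\notin\mathcal T$ almost surely, the bound is $\alpha/\lambda$.

**(II)** Suppose the joint law of $(h,e)$ is at most $\omega\,\nu\otimes\mu^2$. Then the probability that $e\in\mathcal T$ and $h$ disputes $e$ is at most $\omega\eta$. Without the condition $e\in\mathcal T$, it is at most $\omega(1/\lambda+\eta)$.

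Recall that every uncertain pair belongs to $\mathcal T$, and that every ranker disputes an unsettled pair.

## Appendix B: Proof of Lemma 1

**The representative.** Condition on the unordered couples $\{e_j,e_{n+j}\}$ for $j\le n$, and assign each couple to the two halves at random. There are at most $(4n+1)^d\le(5T)^d$ labelings of these probes. Fix a labeling with more than $\ell$ disagreements with $h^*$. All of them fall in the second half with probability at most $2^{-\ell}$. A union bound proves the first claim, with failure probability at most $(5T)^{-2}$.

**The losses.** Let $\mathcal L(h)$ be the loss of $h$ so far in the epoch. Let $n(h)$ count the tested probes of the epoch on which it differs from $h^*$. On such a probe, the loss difference $X$ between $h$ and $h^*$ lies in $[-4,4]$. By Assumption 1 and (1), its conditional mean is at least $\gamma/2$. On other probes the difference is zero.

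For $\zeta=\gamma/32$, Hoeffding's lemma [8] gives the conditional bound
$$\mathbb E\,e^{-\zeta(X-\gamma/4)}\le e^{-\zeta\gamma/4+8\zeta^2}=1.$$
Apply the maximal inequality for nonnegative supermartingales and a union bound over the initial $\mathcal V$. Except with probability $(5T)^{-2}$, all these rankers satisfy at all times
$$\mathcal L(h)-\mathcal L(h^*)\ge\frac\gamma4\,n(h)-\frac{32\ell}\gamma. \tag{2}$$

The first claim gives $\mathcal L(\tilde h)\le\mathcal L(h^*)+4\ell$. With (2), this shows that $\tilde h$ is never removed. Every survivor thus has $\mathcal L(h)\le\mathcal L(\tilde h)+36\ell/\gamma$, and (2) yields $n(h)\le288\ell/\gamma^2$. So a survivor differs from $\tilde h$ on at most $289\ell/\gamma^2$ tested probes.

**The disputes.** Suppose a stage is still running and $\tilde h$ has disputed $s$ of its tested probes. On each of them, rankers of $\pi$-mass at least $\rho$ differ from $\tilde h$. The removed rankers have mass less than $\rho/2$. Summing disagreements over the survivors gives $s\rho/2\le289\ell/\gamma^2$. Hence $s<S$. ∎

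## Appendix C: Proof of Lemma 2

For (a), we have $\eta\ge\mathbb ED-1/\lambda\ge\epsilon/2\ge\epsilon/\lambda$.

For the other cases, suppose for contradiction that $\eta<\epsilon/\lambda$. Define a law $Q$ on triples $(h,x,y)$ by drawing $h\sim\nu$, then drawing $(x,y)\sim\mu^2$ conditioned on being reversed by $h$. It is symmetric in $x$ and $y$, and $Q\le\epsilon^{-1}\nu\otimes\mu^2$. By (II) and the definition of $\mathcal T$,
$$Q\{(x,y)\in\mathcal T\}<\frac1\lambda,\qquad Q(x,y)\le\frac{\mu(x)\mu(y)}{\lambda\epsilon}\quad\text{for }(x,y)\notin\mathcal T. \tag{3}$$

### C.1 Case (b)

**Choosing an anchor.** Put $r_h(x)=\mu\{y:h\text{ reverses }(x,y)\}$. Its mean under $\mu$ is $\epsilon_h$. Call $x$ *light for $h$* if $r_h(x)\le2\sqrt{\epsilon_h}$. By Markov's inequality, the other documents have mass at most $\sqrt{\epsilon_h}/2$, so pairs of them have mass at most $\epsilon_h/4$. By symmetry, $x$ is light for $h$ with $Q$-probability at least $3/8$.

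Let $E$ be the event that $x$ is light for $h$ and $(x,y)\notin\mathcal T$. By (3), $Q(E)\ge1/4$. Some document $o$ therefore satisfies $Q(E,\,x=o)\ge\mu(o)/4>0$. Conditional on $E$ and $x=o$, we have $(o,y)\notin\mathcal T$ and
$$\operatorname{law}(h,y)\le\frac4\epsilon\,\nu\otimes\mu,\qquad \operatorname{law}(h)\le\frac8{\sqrt\epsilon}\,\nu,\qquad \operatorname{law}(y)\le\frac4{\lambda\epsilon}\,\mu .$$
The second bound uses lightness, and the third uses (3).

**Sampling spokes.** Draw $m$ independent copies $(h_i,y_i)$ from this conditional law. Put $z=1/(\lambda\sqrt\epsilon)\le1$. For distinct $i,j,k$, bounds (I) and (II) show that:

- $h_i$ disputes $(o,y_j)$ with probability at most $8z$;
- $h_i$ disputes $(y_j,y_k)$ with probability at most $8z+128z^3$;
- $(y_i,y_j)$ is uncertain and disputed by $h_i$ with probability at most $16z^2$.

The sum over all indices is at most $160m^3z<1$. Fix an outcome in which none of these events occurs.

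All pairs among $o,y_1,\dots,y_m$ are then settled. Proposition 1 gives $g\in\mathcal H$ that agrees with $\bar g$ on them. The first two items make this a rigid fan. If $g$ tied $y_i$ and $y_j$, the third item would force $h_i$ to tie them too. Then
$$h_i(o,y_i)=h_i(o,y_j)=g(o,y_j)=g(o,y_i),$$
contradicting the flip. So the fan is strict, contrary to the hypothesis. ∎

### C.2 Cases (c) and (d)

**Making the marginals nearly uniform.** Let $f\le1/\epsilon$ be the density of the $x$-marginal of $Q$ with respect to $\mu$. Partition the support of $\mu$ into level $0$, where $f\le2$, and levels $i\ge1$, where $2^i<f\le2^{i+1}$. There are at most $J$ nonempty levels, and level $i$ has mass at most $2^{-i}$.

Put $\kappa=2J^2$. By (3), there are levels $U,V$ such that the event $(x,y)\in(U\times V)\setminus\mathcal T$ has $Q$-probability at least $1/\kappa$. Let $Q'$ be $Q$ conditioned on this event. Let $a$ and $b$ be the numbers $2^{-i}$ for the levels $U$ and $V$. By symmetry, assume $a\ge b$. Under $Q'$,
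$$\operatorname{law}(h)\le\kappa\nu,\qquad \operatorname{law}(x)\le\frac{2\kappa}a\mu,\qquad \operatorname{law}(y)\le\frac{2\kappa}b\mu,$$
$$\operatorname{law}(h,x)\le\frac{\kappa b}\epsilon\,\nu\otimes\mu,\qquad \operatorname{law}(h,y)\le\frac{\kappa a}\epsilon\,\nu\otimes\mu.$$
The second part of (3) gives $1/\kappa\le ab/(\lambda\epsilon)$. Thus $b\ge ab\ge\lambda\epsilon/\kappa$, and
$$\frac\eta{ab}\le\frac\kappa{\lambda^2},\qquad \frac\eta{b^2}\le\frac{\kappa^2}{\lambda^3\epsilon}. \tag{4}$$

**Sampling pairs.** Draw $N$ independent triples $(h_i,x_i,y_i)$ from $Q'$. For distinct $i,j,k$, bounds (I), (II) and (4) give the following estimates, for each listed pair separately.

| Event | Probability at most |
|---|---|
| $h_i$ disputes $(x_j,y_j)$ | $\kappa/\lambda$ |
| $h_i$ disputes $(x_j,x_k)$, or $(x_j,y_k)$ | $\kappa/\lambda+4\kappa^4/\lambda^2$ |
| $(x_j,x_i)$, or $(x_j,y_i)$, is uncertain and disputed by $h_i$ | $2\kappa^2/\lambda$ |
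| $h_i$ disputes $(y_j,y_k)$ | $\kappa/\lambda+4\kappa^5/(\lambda^3\epsilon)$ |

The first three rows contain at most $5N^3$ events. Since $\lambda\ge\kappa^2$, each has probability at most $5\kappa^2/\lambda$. Their total is at most $100N^3J^4/\lambda\le1/2$. In case (c), the last row contributes at most $1/100+128/200^3$ more.

Fix an outcome that avoids the first three rows, and also the last row in case (c). There are fewer than $2N^2$ pairs among the sampled documents. By Proposition 1, some $g\in\mathcal H$ agrees with $\bar g$ on all the settled ones. We obtain:

- **(P1)** $h_i$ flips $(x_i,y_i)$ relative to $g$.
- **(P2)** $h_i$ agrees with $g$ on $(x_j,x_k)$ and $(x_j,y_k)$ for all $j,k\ne i$, including $j=k$.
- **(P3)** For $j\ne i$, if $g$ ties $x_j$ with $x_i$ or with $y_i$, then $h_i$ keeps that tie.
- **(P4)** In case (c), $h_i$ also agrees with $g$ on $(y_j,y_k)$ for all $j,k\ne i$.

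**Extracting a configuration.** At least $2m^2$ of the sampled pairs have the same orientation under $g$. Assume it is $x_i\succ_g y_i$; the other case is symmetric. Regard each pair as the closed interval between its two $g$-scores. Either $m$ of these intervals are pairwise disjoint, or $m-1$ points pierce them all. In the latter case, at least $m+1$ intervals share a point.

Suppose $m$ intervals are disjoint. After relabeling, $x_1\succ_g y_1\succ_g\dots\succ_g x_m\succ_g y_m$. Delete rung $i$. Every consecutive pair in the remaining chain consists of an $x$ and a $y$, so $h_i$ preserves it by (P2). By transitivity, $h_i$ preserves the whole remaining chain. This is a ladder of size $m$.

Suppose instead that $m+1$ intervals share a point. Relabel them $0,\dots,m$ so that $o=x_0$ is lowest under $g$ among their upper endpoints. Then $x_i\succeq_g o\succeq_g y_i$ for all $i\ge1$. By (P1), $y_i\succ_{h_i}x_i$. Hence $y_i\succ_{h_i}o$ or $o\succ_{h_i}x_i$. Let $z_i$ be $y_i$ if the first relation holds, and $x_i$ otherwise.

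By (P3), $g$ does not tie $o$ and $z_i$, so $h_i$ flips $(o,z_i)$. By (P2), it preserves $(o,z_j)$ for $j\ne i$. This is a fan of size $m$. In case (c), it is rigid by (P2) and (P4). Each alternative contradicts the hypothesis. ∎

### C.3 Case (e)

Let $A(x)$ be the set of documents that form a settled tie with $x$. Put $U=\{x:\mu(A(x))<\beta/2\}$. For $x\in U$, every ranker disputes $(x,x')$ on a set of documents $x'$ of mass at least $\beta/2$. Therefore
$$\eta\ge\mu(U)(\beta/2-1/\lambda)\ge\mu(U)\beta/4.$$
Under $Q$, the probability that $x$ or $y$ lies in $U$ is thus at most $2\mu(U)/\epsilon\le8/(\beta\lambda)$.

When neither does, draw $x'$ and $y'$ independently from $\mu$ conditioned on $A(x)$ and $A(y)$. The resulting sub-probability laws of $(h,x,x')$ and $(h,y,y')$ are at most $\frac2{\beta\epsilon}\nu\otimes\mu^2$. Both pairs are uncertain, so by (II), $h$ disputes each with probability at most $2/(\beta\lambda)$. The law of $(h,x',y')$ is at most $4\beta^{-2}\nu\otimes\mu^2$, so $h$ disputes $(x',y')$ with probability at most $8/(\beta^2\lambda)$.

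The total is at most $20/(\beta^2\lambda)<1$. Fix an outcome that avoids all these events. Let $g$ agree with $\bar g$ on the four settled pairs $(x,y)$, $(x,x')$, $(y,y')$ and $(x',y')$. Both $g$ and $h$ tie $x$ with $x'$ and $y$ with $y'$. Hence
$$g(x,y)=g(x',y')=h(x',y')=h(x,y),$$
although $h$ reverses $(x,y)$. This is a contradiction. ∎

## Appendix D: Proof of Theorem 1

**Reduction to probes.** Call a pair *bad* if $h^*$ orders it strictly and that order is not certain. A topological sort can mis-order only bad pairs. The distribution $\pi$ is fixed before the current documents arrive, so every pair in the list is bad with the same probability as the probe.

A bad probe is either reversed by $h^*$, or is tested and disputed by $h^*$. The displayed list is a topological sort unless the probe is audited or unsettled. An unsettled probe is also tested and disputed by $h^*$. Consequently,
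$$R_T\le L^2\,\mathbb E\big[1+N_{\rm aud}+2N_{\rm dis}+N_{\rm rev}\big], \tag{5}$$
where the three counts are the audits, the tested probes disputed by $h^*$, and the probes reversed by $h^*$.

**Stages.** Each stage ended by step 6 multiplies $|\mathcal V|$ by at most $1-\rho/2$, and $\mathcal V$ never becomes empty. Every epoch therefore has at most $2\ell/\rho$ stages. In total there are at most
$$\Sigma=(2\ell/\rho)\log_2(2T)$$
stages, each with at most $\log_2(2T)$ phases.

**Audits.** Put $X_t=D(e_t)\mathbf 1\{e_t\in\mathcal T\}\in[0,1]$, and let $\eta_t$ be its conditional mean given the past. Within a phase, the total weight starts at most $2^\ell$. Each round multiplies it by at most $e^{-X_t/2}$, and it is at least $2^{-S}$ while positive. Hence every phase satisfies
$$\sum_tX_t\le2(\ell+S)\ln2+1\le4S. \tag{6}$$
An audit has $X_t\ge1/\lambda$. Thus $N_{\rm aud}\le4S\lambda\Sigma\log_2(2T)$.

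**Reversals.** Fix a stage. If $\epsilon_{\tilde h}=0$, then $\tilde h$ almost surely reverses none of its probes. Otherwise let $s_0$ be the least power of two with $s_0\epsilon_{\tilde h}\ge2B$. Then $s_0\epsilon_{\tilde h}<4B$.

For a phase of nominal length $s$, consider three failures. Their probabilities are conditional on the history at the start of the phase.

1. Some $h$ in the support of $\pi$ with $\epsilon_h<B/(8s)$ reverses at least $B$ probes. The binomial tail bound gives probability at most $(5T)^d(e/8)^B$.
2. The phase has $\sum_t\eta_t\ge16S$. Since $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-\eta_t/2}$, the process $\exp\sum(\eta_t/2-X_t)$ is a supermartingale. By (6), this failure has probability at most $e^{-4S}$.
3. The phase has $s=s_0$ and is completed, but $\tilde h$ reverses fewer than $B$ of its probes. The Chernoff bound gives probability at most $e^{-B/4}$.

Each bound is at most $(5T)^{-2}$. There are at most $T$ phases and $T$ epochs. With probability at least $1-1/T$, therefore, none of these failures occurs and Lemma 1 holds in every epoch. Call this the good event.

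On the good event, suppose the stage completes its phase of length $2s_0$. Since failure 3 did not occur, $\tilde h$ is a suspect in that phase. By Lemma 1, its weight is positive at the start of every round. Since failure 1 did not occur, every suspect has
$$\epsilon_h\ge\epsilon:=\frac B{8s_0}\ge\frac\lambda T.$$
Admissibility now gives $\sum_t\eta_t\ge2s_0\epsilon/\lambda=B/(4\lambda)\ge16S$. This is failure 2, a contradiction.

So on the good event the stage has fewer than $4s_0$ rounds. Conditional on the history at its start, the expected number of reversals by $\tilde h$ in its first $4s_0$ rounds is at most $4s_0\epsilon_{\tilde h}<16B$.

**Summing up.** On the good event, $\tilde h$ disputes at most $S$ tested probes per stage. Replacing $\tilde h$ by $h^*$ changes each count by at most $\ell$ per epoch. The complement of the good event adds $O(1)$ to each expected count. By (5),
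$$R_T=O\big(L^2\,\Sigma\,S\lambda\log T\big)=O\!\left(\frac{L^2d^2\lambda\log^4T}{\rho^2\gamma^2}\right).\qquad∎$$

## Appendix E: Proof of Theorem 2

**Users.** Fix the configuration $g,h_1,\dots,h_m$. When the truth is $h$, let clicks be independent, with no click at the last position. A document $u$ displayed immediately above $w$ is clicked with probability
$$p_h(u,w)=\frac12+\frac\gamma2\big(1-g(u,w)\big)h(u,w).$$
Then $p_h(u,w)-p_h(w,u)=\gamma h(u,w)$, so Assumption 1 holds. Moreover,
$$p_{h_i}(u,w)\ne p_g(u,w)\ \Longrightarrow\ g(u,w)\le0\ \text{ and }\ h_i(u,w)\ne g(u,w). \tag{7}$$

**Documents.** The *private documents* of index $i$ are $y_i$ in a fan, and $x_i,y_i$ in a ladder. Its *designated pair* is $(o,y_i)$ or $(x_i,y_i)$, respectively. For a ladder, let $\mu$ be uniform. For a fan, give each spoke mass $\sigma$ and give the anchor the remaining mass. The table defines $\sigma$ and says when a round is *crowded for $i$*.

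| Configuration | $\sigma$ | Crowded for $i$ |
|---|---|---|
| strict fan | $1/(2m)$ | never |
| ladder | $1/(2m^2)$ | never |
| rigid fan | $m^{-2}$ | the list contains $y_i$ and a different spoke |
| fan | $m^{-3}$ | the list contains two different spokes |

In every case, the probe equals a given designated pair with probability at least $\sigma/2$. A round is crowded for $i$ with probability at most $L^2\sigma/m$. Indeed, the union bounds in the last two rows are $L^2m\sigma^2$ and $L^2m^2\sigma^2$, respectively.

**Coupling.** Consider the first $n=\lfloor m/(8L^2\sigma)\rfloor\le T$ rounds under the truth $g$. Let $E_i$ be the event that one of these rounds is crowded for $i$, or contains both a private document of $i$ and some mis-ordered pair.

By (7) and Definition 1, any round of neither kind has the same click probabilities under $g$ and $h_i$. We can therefore couple the two runs so that their first $n$ rounds coincide outside $E_i$.

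If the expected regret under $g$ exceeds $m/(8L)$, we are done. Otherwise, since a list contains private documents of at most $L$ indices,
$$\sum_{i=1}^m\mathbb P_g(E_i)\le L\cdot\frac m{8L}+m\cdot n\cdot\frac{L^2\sigma}m\le\frac m4.$$
Fix $i$ with $\mathbb P_g(E_i)\le1/4$.

Among the first $n$ rounds, the number whose probe is the designated pair of $i$ is binomial, with mean at least $n\sigma/2\ge m/(32L^2)\ge16$. By Chebyshev's inequality, it is at least $m/(64L^2)$ with probability at least $3/4$.

Outside $E_i$, each such round displays that pair in the order of $g$, which is wrong under $h_i$. So with probability at least $1/2$, the regret under $h_i$ is at least $m/(64L^2)$. Its expectation is at least $m/(128L^2)$. ∎
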